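# Kernel clustering in high dimensions: where density equalization fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel K-means with a small fixed bandwidth tends to cut a small dense group off from the rest of the data. Marin, Tang, Ben Ayed and Boykov named this *Breiman's bias*. They proposed to remove it with density-equalizing kernels, such as the $k$-nearest-neighbor kernel, and argued that equalization makes the standard clustering criteria equivalent. We show that, for this kernel, both conclusions need a sample size superexponential in the dimension.

Take $n$ points from a mixture of unit Gaussians in $\mathbb R^d$ with bounded centers, and let $d^3\le k=o(n)$. If $\sqrt d\,(k/n)^{1/d}\to\infty$, one of the two optimal clusters has only $o(n)$ points. If this quantity has a finite positive limit, no such collapse occurs. For a single Gaussian we solve the limiting problem. The bias appears in a phase transition at
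$$\frac nk=\Big(\frac{\pi-2}{4-\pi}\,d\Big)^{d/2}e^{o(d)},$$
although almost all degrees are asymptotically equal there. Average cut and normalized cut on the same graph have no such transition. All results concern exact optimizers over all partitions of the sample, which we control through a dimension-free sampling theorem for cuts.

## 1 Introduction

Shi and Malik [2] observed that average association, which is kernel K-means in graph form, favors small tight clusters. Marin et al. [1] explained this by a continuous version of Breiman's theorem on Gini impurity [3]. Their remedy is to equalize the density, and its simplest form is the nearest-neighbor (KNN) kernel [1, Example 3]. Since this kernel gives nearly constant degrees, they also conclude that average association, average cut and normalized cut become practically equivalent [1, Section 6]. Their support for these claims consists of approximations and low-dimensional experiments.

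We determine when the claims survive in growing dimension. The obstacle is that a random neighbor of a point lies, on average, slightly closer to the mode. For Gaussian data put $\theta=(k/n)^{1/d}$. A short step to a neighbor changes the distance to the mode by a fluctuation of order $\theta$ and a drift of order $\theta^2\sqrt d$. The drift is negligible in fixed dimension. Once $\theta\sqrt d$ is of order one, it rewards a cluster around the mode, because few edges leave that cluster.

Section 2 states the main theorems. Section 3 reduces sample cuts to continuous ones, and Sections 4–6 give the proofs. Section 7 shows that symmetric cuts avoid the problem over a much wider range of sample sizes.

### 1.1 Kernel K-means with the KNN kernel

Let $A_{ij}=1$ if $X_j$ is one of the $k$ nearest neighbors of $X_i$, with $j\ne i$, and let $A_{ij}=0$ otherwise. Two-cluster kernel K-means maximizes
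$$\frac{\sum_{i,j\in S}A_{ij}}{|S|}+\frac{\sum_{i,j\notin S}A_{ij}}{n-|S|}$$
over nonempty proper subsets $S$. The maximizers do not change if $A$ is replaced by its symmetric part, or if a multiple of the identity is then added to make it positive semidefinite. Write
$$m=\frac{|S|}n,\qquad \mathrm{out}_n(S)=\frac1{nk}\sum_{i\in S,\,j\notin S}A_{ij},\qquad \mathrm{in}_n(S)=\mathrm{out}_n(S^c).$$
The objective equals $k(2-J_n(S))$, so the method minimizes
$$\textbf{(kernel K-means)}\qquad J_n(S)=\frac{\mathrm{out}_n(S)}{m}+\frac{\mathrm{in}_n(S)}{1-m}.$$

#### 1.1.1 Related graph clustering criteria

For the symmetric affinity $(A+A^T)/2$, the scaled cut and volume of $S$ are $\mathrm{cut}=(\mathrm{out}_n+\mathrm{in}_n)/2$ and $\mathrm{vol}=m+(\mathrm{in}_n-\mathrm{out}_n)/2$. They define
$$\textbf{(average cut)}\quad \mathrm{AC}=\frac{\mathrm{cut}}{m}+\frac{\mathrm{cut}}{1-m},\qquad\quad \textbf{(normalized cut)}\quad \mathrm{NC}=\frac{\mathrm{cut}}{\mathrm{vol}}+\frac{\mathrm{cut}}{1-\mathrm{vol}}.$$

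#### 1.1.2 Data model

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\varphi,\Phi$ be the normal density and distribution function. The points $X_1,\dots,X_n$ are independent with law $\mu$ and density $\rho$. Here $\mu$ is the law of $\xi+G$, where $G\sim\gamma$ and the center $\xi$ is independent of $G$. The law of $\xi$ is arbitrary subject to $|\xi|\le\Delta$ and $\xi_1=0$, with $\Delta$ fixed. After a rigid motion, this covers every mixture of at most $d$ unit Gaussians whose centers are within $\Delta$ of each other.

Throughout, $d\to\infty$ and
$$d^3\le k=o(n),\qquad \theta:=(k/n)^{1/d},\qquad r_d:=\theta\sqrt d\to r\in(0,\infty]. \tag{1}$$
Thus $n/k=(d/r_d^2)^{d/2}$. "W.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $d$, and inequalities are meant for large $d$.

### 1.2 Known limits and biases of KNN graphs

In fixed dimension, Maier, von Luxburg and Hein [4] computed the limit of the KNN cut along a fixed hyperplane. García Trillos [5] proved that optimal Cheeger cuts of symmetrized KNN graphs converge, for densities bounded above and below on a bounded domain. That paper raises the dependence on dimension and the case of Gaussian data as further problems. For fixed-radius graphs see [6, 7]. These results give no control of optimizers when $d$ grows.

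The drift of the random walk on a directed KNN graph is known from diffusion limits [8]. So is *hubness*, the heavy skew of in-degrees in high dimensions [9]. The transition found here occurs while there are no hubs (Section 8).

## 2 Breiman's bias (high-dimensional features)

We always let $S$ denote the smaller side of a partition.

**Theorem 1 (collapse).** *Assume (1).*

*(a) If $r=\infty$, then for every $\delta>0$, w.h.p. every minimizer of $J_n$ has $|S|<\delta n$.*

*(b) If $r<\infty$, there is $\delta>0$ such that w.h.p. every minimizer of $J_n$ has $|S|\ge\delta n$.*

Part (a) covers all polynomial and exponential sample sizes allowed by (1). For example, take two equally likely Gaussians at any fixed distance, however large. The optimal clustering then misclassifies a fraction $1/2-o(1)$ of the points.

For $\mu=\gamma$ we can describe the bias exactly. The score $u(x)=\sqrt2(\sqrt d-|x|)$ increases with the density and is asymptotically standard normal. Define the *density bias* of $S$ as
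$$s(S)=\frac{n^{-1}\sum_{i\in S}u(X_i)}{\varphi(\Phi^{-1}(m))}.$$
When $m$ is bounded below, $s(S)\to0$ means that membership is asymptotically uncorrelated with the score. Likewise, $s(S)\to1$ means that $S$ agrees, up to $o(n)$ points, with the $|S|$ points of highest density.

Let $h(b)=\mathbb E(Z-b)_+$ for a standard normal $Z$. For $(m,s)\in(0,\frac12]\times[-1,1]$ put
$$j_r(m,s)=\varphi(\Phi^{-1}(m))\sqrt{1+s^2}\,\Big(\frac{h(b)}m+\frac{h(-b)}{1-m}\Big),\qquad b=\frac{rs}{\sqrt{2(1+s^2)}}. \tag{2}$$
Since $j_r\to\infty$ uniformly as $m\to0$, its minimizers form a nonempty compact set.

**Theorem 2 (phase transition).** *Assume (1) with $\mu=\gamma$ and $r<\infty$. Then $\theta^{-1}\min J_n\to\min j_r$ in probability. For any minimizers $S$ of $J_n$, the distance from $(|S|/n,s(S))$ to the set of minimizers of $j_r$ tends to zero in probability. Let*
$$r_*=\sqrt{\frac{4-\pi}{\pi-2}}=0.867\ldots$$

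*(i) If $r\le r_*$, the only minimizer of $j_r$ is $(\frac12,0)$. The clustering is balanced and has no density bias.*

*(ii) If $r>r_*$, every minimizer has $m<\frac12$ and $s>0$.*

*(iii) For all sufficiently large $r$, every minimizer has $s=1$, so the smaller cluster is asymptotically a superlevel set of the density. Its mass satisfies $m\sim32\,r^{-5}\varphi(r/2)$ as $r\to\infty$.*

**Practical considerations.** The threshold is $n/k\approx(1.33\,d)^{d/2}$, up to a factor $e^{o(d)}$. At face value this is about $10^2$ for $d=5$, $4\cdot10^5$ for $d=10$ and $2\cdot10^{14}$ for $d=20$. These numbers are only indicative. They are consistent with the good results reported in [1] for features of two to five dimensions.

## 3 KNN cuts and their continuous counterpart

Put
$$\varepsilon=d^{-3/5},\qquad p=(1-\varepsilon)k/n,\qquad L=\log(1/p),\qquad \beta=\sqrt{p^{-2/d}-1}.$$
By (1), $L\to\infty$, $\sqrt{2L/d}\le\beta\le2/\theta$ and $\varepsilon=o(\min(\theta,\beta))$. Also $\varepsilon^3k\ge k^{2/5}\gg\log n$, because $\log n\le\log k+d\log d$.

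Define $R(x)$ by $\mu(B(x,R(x)))=p$. The continuous KNN kernel and its in-degree are
$$P(x,y)=p^{-1}\mathbf 1\{|y-x|\le R(x)\},\qquad D(y)=\int P(x,y)\,d\mu(x).$$
Let $P_x$ be the probability measure $P(x,\cdot)\mu$, and write $Pg(x)=\int g\,dP_x$. Take $X\sim\mu$ and $Y\sim P_X$. For measurable $g:\mathbb R^d\to[0,1]$, of mass $m=\int g\,d\mu$, set
$$\mathrm{out}(g)=\mathbb E\,g(X)(1-g(Y))=\int g(1-Pg)\,d\mu,\qquad \mathrm{in}(g)=\mathbb E\,(1-g(X))g(Y)=\int g(D-Pg)\,d\mu.$$
For a set $E$, define $J(E)$ from these quantities as $J_n$ was defined. Then
$$1-J(E)=\frac{\mathrm{Cov}_\mu(1_E,P1_E)}{\mu(E)(1-\mu(E))}. \tag{3}$$

### 3.1 A dimension-free sampling theorem

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent with any common law $\mu$. Let $W(x,y)$ be symmetric, and let $b\le0$ and $w\ge1$ be bounded functions. Suppose that*
$$|W|\le n/k,\qquad \int|W(x,y)|\,d\mu(x)\le w(y),\qquad C\varepsilon^{-3}\log n\le k\le n,$$
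*where $0<\varepsilon\le1$ and $C$ is a sufficiently large absolute constant. Then, with probability at least $1-1/n$, every $S\subset\{1,\dots,n\}$ satisfies*
$$\frac1{n^2}\sum_{\substack{i,j\in S\\ i\ne j}}W(X_i,X_j)+\frac1n\sum_{i\in S}(b-8\varepsilon w)(X_i)\le\sup_{0\le g\le1}\Big[\iint W\,g\otimes g\,d\mu^2+\int bg\,d\mu\Big].$$

The error scales with the weight of $S$, so the bound is useful even for very small clusters. The proof combines block-by-block replacement, as used for dense graphs by Goldreich, Goldwasser and Ron [10], with the contraction principle.

*Proof.* Split the indices into $q=\lceil1/\varepsilon\rceil$ blocks $I_a$ of size at most $2n/q$. Put $\hat\mu_a=n^{-1}\sum_{i\in I_a}\delta_{X_i}$ and $\mu_a=\mathbb E\hat\mu_a$. For nonnegative measures $\nu_1,\dots,\nu_q$ and $t\ge0$, let
$$F_t=\sum_{a\ne a'}\iint W\,d\nu_a\,d\nu_{a'}+\sum_a\int(b-tw)\,d\nu_a.$$
Let $M_j(t)$ be the supremum of $F_t$ subject to $\nu_a\le\mu_a$ for $a\le j$ and $\nu_a\le\hat\mu_a$ for $a>j$.

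The function $F_t$ is affine in $\nu_j$. With $\bar\nu=\sum_{a\ne j}\nu_a$, optimizing over $\nu_j$ contributes the integral of
$$f_{\bar\nu}(x)=\Big(2\int W(x,y)\,d\bar\nu(y)+b(x)-tw(x)\Big)_+$$
against $\hat\mu_j$ or $\mu_j$. Hence $M_{j-1}(t+\varepsilon/q)\le M_j(t)+E_j$, where
$$E_j=\sup_{\bar\nu}\Big[\int f_{\bar\nu}\,d(\hat\mu_j-\mu_j)-\frac\varepsilon q\int w\,d\bar\nu\Big].$$
Taking $\bar\nu=0$ shows that $E_j\ge0$, since $b\le0$.

Condition on the points outside $I_j$. The admissible $\bar\nu$ are then dominated by a fixed measure of mass at most one. Let $\sigma_i$ be independent uniform signs. The contraction principle [11] states that
$$\mathbb E\sup_z\Big[c(z)+\sum_i\sigma_i\phi_i(a_i(z))\Big]\le\mathbb E\sup_z\Big[c(z)+\sum_i\sigma_ia_i(z)\Big]$$
for 1-Lipschitz functions $\phi_i$. Symmetrization followed by contraction gives, with $\Xi(y)=\frac2n\sum_{i\in I_j}\sigma_iW(X_i,y)$,
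$$\mathbb EE_j\le2\,\mathbb E\sup_{\bar\nu}\int\Big(\Xi-\frac{\varepsilon w}{2q}\Big)d\bar\nu\le2\sup_y\mathbb E\Big(\Xi(y)-\frac{\varepsilon w(y)}{2q}\Big)_+.$$
The summands of $\Xi(y)$ are bounded by $2/k$, and its variance is at most $8w(y)/(kq)$. Bernstein's inequality gives $\mathbb EE_j\le4ne^{-c\varepsilon^3k}$.

Iterating and using Markov's inequality, we get $M_0(3\varepsilon)\le M_q(2\varepsilon)+\varepsilon/n$ with probability at least $1-1/(2n)$.

It remains to restore the diagonal blocks. For $\nu_a\le\mu_a$ we have $\iint|W|\,d\nu_a\,d\nu_a\le2\varepsilon\int w\,d\nu_a$. So $M_q(2\varepsilon)$ is at most the supremum in the theorem. By Chernoff's inequality, with probability at least $1-1/(2n)$,
$$\frac1n\sum_{j\in I_a\setminus\{i\}}|W(X_j,X_i)|\le4\varepsilon w(X_i)\quad\text{for all }a\text{ and }i\in I_a.$$
The left side in the theorem is then at most $M_0(3\varepsilon)-\varepsilon|S|/n$. This proves the claim for nonempty $S$. The empty set is trivial. ∎

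For the KNN graph, put $w=1+D$ and $w_n(S)=n^{-1}\sum_{i\in S}w(X_i)$.

**Lemma 1.** *W.h.p., $w_n(S)\le C(m+\mathrm{in}_n(S))$ for all $S$. Each of the following also holds w.h.p.*

*(a) Fix $\alpha\ge1$ and $\alpha'\ge0$. Let $U(g)=U_0+\int U_1g\,d\mu+\iint U_2\,g\otimes g\,d\mu^2$ with $|U_1|,|U_2|\le1$. Define $U_n(S)$ by replacing $g\mu$ with $n^{-1}\sum_{i\in S}\delta_{X_i}$. If $\alpha\,\mathrm{out}(g)+\alpha'\,\mathrm{in}(g)\ge U(g)$ for all $g$, then for all $S$,*
$$\alpha\,\mathrm{out}_n(S)+\alpha'\,\mathrm{in}_n(S)\ge U_n(S)-C\varepsilon w_n(S).$$

*(b) For all $S$, $\;m(1-m)(1-J_n(S))\le\sup_g\mathrm{Cov}_\mu(g,Pg)+C\varepsilon$.*

*(c) For a deterministic set $E$ with $\mu(E),\mu(E^c)\ge d^2/n$, we have $|J_n(\{i:X_i\in E\})-J(E)|\le C\varepsilon$.*

*Proof.* By Bernstein's inequality, w.h.p. for all $i$,
$$\Big|\frac1n\sum_{j\ne i}P(X_i,X_j)-1\Big|\le\varepsilon,\qquad \Big|\frac1n\sum_{j\ne i}P(X_j,X_i)-D(X_i)\Big|\le\varepsilon w(X_i). \tag{4}$$
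So the graph with edges $\{P(X_i,X_j)>0\}$ is a subgraph of the KNN graph, and it lacks at most $2\varepsilon k$ edges out of each vertex. Passing to this subgraph does not increase $\mathrm{out}_n$ or $\mathrm{in}_n$, and changes $J_n$ by $O(\varepsilon)$. Summing the second bound in (4) over $S$ gives the estimate for $w_n(S)$.

For (a), apply Theorem 3 to the symmetric part of $U_2+(\alpha+\alpha')P$, with $b=U_1-\alpha-\alpha'D\le0$. For (b), use the symmetric part of $P(x,y)-D(y)$, with $b=0$. In both cases divide by a constant first, and use (4) to compare the linear terms with the sample degrees.

For (c), the same concentration shows that each $X_i$ has a fraction $P1_E(X_i)+O(\varepsilon)$ of its neighbors in $E$. Average over the points in $E$ and in $E^c$, and apply Chebyshev's inequality. ∎

### 3.2 Geometry of one step

The volume $V_d$ of the unit ball satisfies $V_d^{1/d}\le\sqrt{2\pi e/d}$, with asymptotic equality. Also $e^{-(|y|+\Delta)^2/2}\le(2\pi)^{d/2}\rho(y)\le1$. Hence, for every fixed $C_1$,
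$$R(x)\ge r_d/2\ \text{ for all }x,\qquad R(x)\le Cr_d\ \text{ for }|x|\le C_1\sqrt d,\qquad P_x(|Y-x|\le r_d/4)\le2^{-d}. \tag{5}$$

Write $Y=x+\ell\nu$ with $|\nu|=1$. Given $\ell$ and the center $\xi$ of $Y$, the direction $\nu$ has density proportional to $e^{v\cdot\nu}$ on the sphere, where $v=\ell(\xi-x)$. This is the von Mises–Fisher law [12].

With $\kappa=|v|$, its mean is $\tau(\kappa)v/\kappa$, where $\tau=\tau_d=I_{d/2}/I_{d/2-1}$. Its covariance is the Jacobian of the mean in $v$, with eigenvalues $\tau'(\kappa)$ (once) and $\tau(\kappa)/\kappa$. The product formula for Bessel functions gives $\tau(\kappa)/\kappa=\sum_j2/(\kappa^2+z_j^2)$, where the $z_j$ are the positive zeros of the Bessel function of order $d/2-1$. So $\tau/\kappa$ decreases from $1/d$, and $0\le\tau'\le\tau/\kappa$. As the covariance has trace $1-\tau^2$, we obtain
$$\mathrm{Cov}(\nu)\preceq\min\Big(\frac1d,\frac1\kappa\Big)I,\qquad (d-1)\frac\tau\kappa\le1-\tau^2\le d\,\frac\tau\kappa\le1. \tag{6}$$
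In particular $d\tau/\kappa=1-O(\kappa^2/d^2)$. The covariance bound holds for every $v$, so each unit projection of $\nu-\mathbb E\nu$ is subgaussian with variance proxy $1/d$.

Let $\mu^+$ denote the lower outer Minkowski content.

**Lemma 2.** *(a) If $q=\min(\mu(E),\mu(E^c))$, then $\mu^+(E)\ge cq\sqrt{\log(1/q)}$.*

*(b) Every ball $B$ of mass $q$ satisfies $\mu^+(B)\le C\sqrt d\,q\sqrt{q^{-2/d}-1}$.*

*The constants depend only on $\Delta$, and the condition $\xi_1=0$ is not needed.*

*Proof.* (a) Write $\mu(E)=\Phi(z)$ and $\gamma(E-\xi)=\Phi(z_\xi)$. By the Neyman–Pearson lemma, $z_\xi$ is 1-Lipschitz in $\xi$. So $|z_\xi-z|\le2\Delta$. The Gaussian isoperimetric inequality $\gamma^+\ge\varphi\circ\Phi^{-1}\circ\gamma$ and Fatou's lemma give
$$\mu^+(E)\ge\mathbb E\varphi(z_\xi)\ge\Phi(-|z|)\,\frac{\varphi}{\Phi}(2\Delta-|z|)\ge cq(1+|z|),$$
because $\varphi/\Phi$ is decreasing. This implies (a).

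(b) First let $\mu=\gamma$, $B=B(x,t)$ and $q=e^{-l}$. Let $Y\sim\gamma(\cdot\mid B)$ and $\lambda=\gamma^+(B)/q$. The divergence theorem gives
$$\lambda t=\mathbb E[d-Y\cdot(Y-x)].$$
Jensen's inequality gives $\mathbb Ef(Y)\le l+\log\int e^fd\gamma$ for every $f$. Optimizing over multiples of $d-|y|^2$, of linear functions and of $|y|$ yields
$$\mathbb E(d-|Y|^2)\le2\sqrt{dl},\qquad|\mathbb EY|\le\sqrt{2l},\qquad\mathbb E|Y|\le\sqrt d+\sqrt{2l}.$$
Moreover $t\ge e^{-l/d}\sqrt{d/e}$, and $|x|\le t+\sqrt{2l}$ because $\mathbb EY\in B$.

If $l\le d$, then $\lambda\le(2\sqrt{dl}+|x|\sqrt{2l})/t\le C\sqrt l$. If $l>d$, then $\lambda\le d/t+\mathbb E|Y|\le C\sqrt d\,e^{l/d}$. This proves (b) for $\gamma$.

The function $\sqrt{q(q^{1-2/d}-q)}$ is a geometric mean of concave functions, so it is concave. Jensen's inequality extends the bound to mixtures. ∎

Let $Q_x$ be the probability measure on the sphere $\partial B(x,R(x))$ with density proportional to $\rho$. It is a mixture of the laws above, with $\ell=R=R(x)$.

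By (6), the mean direction of each component is within $C/\sqrt d$ of $-\tau(R|x|)x/|x|$. Indeed, the distance is at most $R\Delta/d$ when $|x|\le2\sqrt d$, and at most $\Delta/(|x|-\Delta)$ otherwise. Therefore
$$\mathbb E_{Q_x}\nu=-\tau(R|x|)\frac{x}{|x|}+O(d^{-1/2}),\qquad \mathrm{Cov}_{Q_x}(\nu)\preceq\frac Cd I. \tag{7}$$
Implicit differentiation gives $\nabla R=-\mathbb E_{Q_x}\nu$. In particular $|\nabla R|<1$, so $|x|-R(x)$ increases along rays from the origin.

**Lemma 3.** *If $|g|\le1$, then $Pg$ is $C\beta$-Lipschitz. If $|g|\le1_O$ for an open set $O$, then $\mathrm{Var}_\mu(Pg)\le C\beta^2\int Q_x(O)\,d\mu(x)$.*

*Proof.* For continuous $g$, differentiation gives
$$\nabla Pg(x)=p^{-1}\mu^+(B(x,R(x)))\,\mathrm{Cov}_{Q_x}(g(Y),\nu).$$
Lemma 2(b) and (7) imply $|\nabla Pg(x)|^2\le C\beta^2\int g^2dQ_x$. By Lemma 2(a) and Cheeger's inequality, $\mu$ has a bounded Poincaré constant. Both claims follow. For general $g$, approximate in $L^1(\mu)$ by continuous functions obeying the same bound. ∎

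The next argument follows the conductance bounds of Lovász and Simonovits [13].

**Lemma 4.** *Let $f:\mathbb R^d\to[0,1]$ be $C/\theta$-Lipschitz, and let $g$ have mass $m\le\frac12$. Then*
$$\mathcal E:=\int\big[g(1-f)+(1-g)f\big]d\mu\ge cm\min\big(1,\theta\sqrt{\log(1/m)}\big).$$

*Proof.* We may assume $\mathcal E\le m/10$. For $t\in[\frac14,\frac34]$ we have $\int|g-1_{\{f>t\}}|\,d\mu\le4\mathcal E$. So $\{f>t\}$ and its complement both have mass at least $0.6m$. The coarea inequality gives
$$\int_{1/4}^{3/4}\mu^+(f>t)\,dt\le\frac C\theta\,\mu\big(\tfrac14\le f\le\tfrac34\big)\le\frac{4C}\theta\mathcal E.$$
Now apply Lemma 2(a). ∎

Taking $f=Pg$ yields
$$\mathrm{out}(g)+\mathrm{in}(g)\ge cm\min\big(1,\theta\sqrt{\log(1/m)}\big)\qquad(m\le\tfrac12). \tag{8}$$

## 4 Collapse of the smaller cluster

This section proves Theorem 1(a). By (8) and the symmetry $g\mapsto1-g$, we have $\mathrm{out}+\mathrm{in}\ge c\theta m(1-m)$ for all $g$. Lemma 3 gives $\mathrm{Cov}_\mu(g,Pg)\le C\beta$. So by Lemma 1, w.h.p. every $S$ with $\delta\le m\le\frac12$ satisfies
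$$J_n(S)\ge c\delta\theta\qquad\text{and}\qquad J_n(S)\ge1-C\beta/\delta. \tag{9}$$
We construct a set $E$ that beats one of these bounds, and then apply Lemma 1(c). By passing to subsequences, we may assume that $\theta$ converges.

### 4.1 Short steps: $\theta\to0$

Take $E=\{|x|\le t_0\}$ with $t_0=\sqrt d-r_d$. We show that $J(E)=o(\theta)$.

On $[0,2\sqrt d]$, the density of $|X|$ is within constant factors of the chi density $\chi(t)\propto t^{d-1}e^{-t^2/2}$. This holds because the spherical averages of $e^{\xi\cdot x-|\xi|^2/2}$ lie in $[e^{-\Delta^2/2},e^{2\Delta^2}]$ there.

We have $\chi(t)\le Ce^{-(t-\sqrt{d-1})^2/2}$. Also $\chi$ increases up to $t_0$, and $(\log\chi)'\le Cr_d$ on $[t_0-1,\sqrt d]$. Hence $\mu(E)\ge c\chi(t_0)/r_d\ge e^{-d}$. Since $n=k\theta^{-d}$, Lemma 1(c) applies.

Points with $|x|>2\sqrt d$, and steps with $\ell<r_d/4$, contribute $O(e^{-cd})$ to $J(E)$. Any other step crossing $\partial E$ has $|x|=(1+o(1))\sqrt d$ and $\ell\asymp r_d$, by (5). Given $\xi$ and $\ell$, (6) shows that
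$$|Y|^2-|x|^2=\ell^2+2\ell\,x\cdot\nu=-(1+o(1))\ell^2+2\ell\,G',$$
where $G'$ is centered and subgaussian with variance proxy 2. So $V=(|Y|-|x|)/\theta$ satisfies
$$\Pr(V\ge z)\le e^{-c(z+r_d)^2}\ \ (z\ge0),\qquad\Pr(V\le-z)\le e^{-cz^2}\ \ (z\ge Cr_d).$$
The first bound gives
$$\frac{\mathrm{out}(E)}{\mu(E)}\le Cr_d\theta\int_0^\infty e^{-c(z+r_d)^2}dz+Ce^{-cd}=o(\theta).$$
On $[t_0,t_0+r_d/2]$ the radial density is at most $Ce^{-cr_d^2}$. Entering $E$ from farther out requires $V\le-\sqrt d/2$. The second bound therefore gives $\mathrm{in}(E)\le C\theta r_de^{-cr_d^2}+Ce^{-cd}=o(\theta)$. Thus $E$ beats the first bound in (9).

### 4.2 Long steps: $\theta\ge c$

Here $L\le Cd$, $\beta\asymp\sqrt{L/d}$, and $R(x)\asymp\sqrt d$ for $|x|\le2\sqrt d$.

**Neighbors lie in a small core.** Let $H=\{|y|\le\sqrt d-L^{1/4}\}$. Since $|X|-\sqrt d$ is tight, $\mu(H)\to0$. We claim that
$$\int Q_x(H^c)\,d\mu(x)\to0. \tag{10}$$
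It suffices to consider $|x|=\sqrt d+O(1)$. By Gaussian concentration, $B(x,\sqrt{2d}+O(1))$ has mass at least $\frac12$. By Lemma 2(b), the function $t\mapsto\sqrt{-\log\mu(B(x,t))}$ is $C$-Lipschitz for $t\ge R=R(x)$. Hence $R\le\sqrt{2d}-c\sqrt L$, and $z=R^2/d$ satisfies $c\le z\le2-c\sqrt{L/d}$.

From (6), $2\kappa\tau(\kappa)\ge\sqrt{d^2+4\kappa^2}-d$. By (7), under $Q_x$ the variable $|Y|^2=|x|^2+R^2+2R\,x\cdot\nu$ has variance $O(d)$ and mean at most
$$d+d\big(1+z-\sqrt{1+4z}\big)+O(\sqrt d)=d-\frac{d\,z(2-z)}{1+z+\sqrt{1+4z}}+O(\sqrt d)\le d-c\sqrt{dL}.$$
Chebyshev's inequality proves (10).

**The competing set.** For constants $a,a'$, let $E_1=\{x_1\ge a\}$, $E_2=\{x_1\ge a'\}$ and
$$E=(E_1\setminus H)\cup(E_2\cap H).$$
Then
$$\mathrm{Cov}(1_E,P1_E)-\mathrm{Cov}(1_{E_1},P1_{E_2})=\mathrm{Cov}(1_E-1_{E_1},P1_E)+\mathrm{Cov}(1_{E_1},P(1_E-1_{E_2})).$$
Both terms on the right are $o(\beta)$, by Lemma 3, $\mu(H)\to0$ and (10). Thus (3) gives
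$$1-J(E)=\frac{\Pr(Y_1\ge a'\mid X_1\ge a)-\Pr(Y_1\ge a')}{\Phi(a)}+o(\beta). \tag{11}$$
In the rest of this section, $X_1$ and $Y_1$ denote first coordinates.

Since $\xi_1=0$, we have $\mu=N(0,1)\otimes\bar\mu$. Under $P_x$, with $x=(x_1,\bar x)$, the density of $Y_1$ is
$$f(y)=p^{-1}\varphi(y)e^{-\psi((y-x_1)^2)},\qquad\psi(t)=-\log\bar\mu\big(B(\bar x,\sqrt{R^2-t})\big),$$
where $\psi$ is nondecreasing and is infinite for $t\ge R^2$.

Let $|x|\le2\sqrt d$ with $x_1$ bounded. From $\int f=1$ we get $\psi(0)\le L$ and $\psi(1)\ge L-O(1)$. Lemma 2 for $\bar\mu$ gives $\psi'\le C\sqrt{\psi/d}$ while $\psi\le2L$ and $t\le R^2/2$. It gives the matching lower bound when also $\psi\ge1$. So on every bounded interval, $\psi\sim L$ and eventually
$$c\beta\le\psi'\le C\beta. \tag{12}$$
The constants do not depend on the interval or on the bound for $x_1$.

**Case $\theta\to1$.** Now $\beta\to0$. Take $a'=0$, so that $\Pr(Y_1\ge0)=\frac12$. For $x_1,y\ge0$ we have $f(y)\ge f(-y)$.

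For $|x|\le2\sqrt d$, $x_1\in[a,a+1]$ and $y\in[0,1]$, (12) and $\psi(0)\le L$ give $f(y)\ge e^{4c\beta ay}f(-y)$ and $f(-y)\ge\varphi(y)/2$. Hence $P_x(Y_1\ge0)\ge\frac12+ca\beta$.

Since $\Pr(X_1>a+1\mid X_1\ge a)\le e^{-a}$, formula (11) yields $1-J(E)\ge ca\beta$ for each fixed $a\ge1$, with $c$ independent of $a$. For large $a$, this beats the second bound in (9).

**Case $\theta\to\theta_0\in(0,1)$.** Now $\beta\ge c$. Fix $T>0$. The ratio $f/\varphi$ is nonincreasing on $[x_1,\infty)$, so $P_x(Y_1\ge a')\le\min(1,\Phi(-a')/\Phi(-x_1))$. We can therefore choose $a'$ with $\Pr(Y_1\ge a')\le e^{-T}$ for all $d$.

Next take $a$ large, $x_1\in[a,a+1]$ and $|x|\le2\sqrt d$. For all $y\le a'+1$ with $f(y)>0$,
$$(\log f)'(y)=-y+2(x_1-y)\psi'((y-x_1)^2)\ge T.$$
For $y\le-T$ this is immediate, and for the remaining $y$ it follows from (12). So $f(y+1)\ge e^Tf(y)$ for $y\le a'$, which gives $P_x(Y_1<a')\le e^{-T}$.

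By (11), $J(E)\le2e^{-T}+e^{-a}+o(1)$. For large $T$ and $a$, this beats the first bound in (9). Theorem 1(a) is proved. ∎

## 5 Absence of collapse for finite $r$

**Lemma 5.** *Let $r<\infty$. For every $M$ there is $\delta>0$ such that $\mathrm{out}(g)\ge M\theta m$ whenever $m\le\delta$ and $d$ is large.*

*Proof of Theorem 1(b).* Lemma 5 gives $\mathrm{out}(g)\ge M\theta m(1-m/\delta)$ for all $g$. By Lemma 6 below, $w_n(S)\le Cm$. So Lemma 1(a) shows that w.h.p. $J_n(S)\ge M\theta/3$ whenever $0<m\le\delta/2$.

For comparison, whenever $\theta\to0$ we have
$$J(\{x_1\ge0\})\le C\theta. \tag{13}$$
Indeed, let $|x|\le2\sqrt d$. Given $\xi$ and $\ell$, the step $\ell\nu_1$ has mean $O(\theta^2|x_1|)$ and subgaussian variance proxy $O(\theta^2)$. So it crosses the hyperplane with probability at most $e^{-cx_1^2/\theta^2}$. Integrating gives (13). Apply Lemma 1(c) and take $M$ large. ∎

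Lemma 5 does not follow from (8), because edges entering a set could account for all of that bound. We first control the in-degree.

**Lemma 6.** *Let $r<\infty$. Then $D\le C$ everywhere, $D\to1$ in $L^1(\mu)$, and there is $C_0$ such that $D(y)\le\frac12$ for $|y|\ge C_0\sqrt d$.*

*Proof.* Call $x$ *remote* if $|x|\ge10\sqrt d$ and $R(x)\ge|x|/2$. Its ball then contains $B(\frac34x,\frac14|x|)$. Symmetric sets satisfy $\gamma(B+v)\ge e^{-|v|^2/2}\gamma(B)$, so $p\ge e^{-0.3|x|^2}$. On the other hand, $\Pr(|X|\ge|x|)\le e^{-0.4|x|^2}$. Remote points therefore have total mass $o(p)$ and contribute $o(1)$ to $D$.

Fix $y$. Since $|\nabla R|<1$, the map $x\mapsto(x-y)/R(x)$ sends $\{x:|x-y|\le R(x)\}$ injectively into the unit ball. Its Jacobian is at least $R^{-d}(1-|\nabla R|)$. Write $p=V_dR(x)^d\bar\rho(x)$, where $\bar\rho(x)$ is the average of $\rho$ over $B(x,R(x))$. Changing variables gives
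$$D(y)\le o(1)+\sup\Gamma(x),\qquad\Gamma=\frac{\rho}{\bar\rho\,(1-|\nabla R|)}. \tag{14}$$
The supremum is over non-remote $x$ with $|x-y|\le R(x)$.

The uniform law on the unit ball of $\mathbb R^d$ is a projection of the uniform law on $S^{d+1}$. Its log-Laplace transform at a vector of length $\kappa$ is therefore $\int_0^\kappa\tau_{d+2}$. By (6), $\tau_{d+2}(z)\ge z/(d+2+z)$. Put $t=(|x|-\Delta)_+$ and $\kappa=Rt$. Applying this bound to each mixture component gives
$$\log\frac{\bar\rho}\rho\ge\frac{R^2}2\Big(\frac{t^2}{d+2+\kappa}-1\Big).$$
Also $|\nabla R|\le\tau(R(|x|+\Delta))$.

For $|x|\le10\sqrt d$, we have $R\le C$ and $|\nabla R|=o(1)$, so $\Gamma\le C$. For $|x|=(1+o(1))\sqrt d$, the same bounds give $\Gamma\le1+o(1)$.

For non-remote $x$ with $|x|\ge10\sqrt d$, we have $d+2+\kappa\le\frac23t^2$. By (6), $(1-\tau(2\kappa))^{-1}\le C(1+\kappa/d)$. Hence
$$\Gamma\le C\Big(1+\frac\kappa d\Big)\exp\Big(-\frac{\kappa^2}{6(d+2+\kappa)}\Big).$$
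This is bounded. Since $R\ge c$, it is at most $\frac14$ once $|x|\ge(C_0-1)\sqrt d$ with $C_0$ large. By (5), only such $x$ occur in (14) when $|y|\ge C_0\sqrt d$. This proves the two pointwise bounds.

Finally, let $|y|=(1+o(1))\sqrt d$. By (5) and the monotonicity of $|x|-R(x)$, only points with $|x-y|\le C$ occur in (14). So $D(y)\le1+o(1)$. Together with $D\le C$ and $\int D\,d\mu=1$, this gives convergence in $L^1$. ∎

*Proof of Lemma 5.* Let $R_1$ be a constant bounding $R$ on $\{|x|\le(C_0+3)\sqrt d\}$. Put $\Omega=\{|x|\le(C_0+2)\sqrt d\}$.

**The tail.** Let $T(t)=\int_{|x|\ge t}g\,d\mu$. For $C_0\sqrt d+R_1\le t\le(C_0+2)\sqrt d$, neighbors of points with $|x|\ge t$ have norm at least $t-R_1$. Lemma 6 gives
$$\int_{|x|\ge t}Pg\,d\mu\le\tfrac12T(t-R_1),\qquad T(t)\le\mathrm{out}(g)+\tfrac12T(t-R_1).$$
Iterating yields
$$\int_{\Omega^c}(g+Pg)\,d\mu\le4\,\mathrm{out}(g)+2^{-c\sqrt d}m. \tag{15}$$

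**Mutual neighbors.** Define $R'$ and $P'$ with $\eta p$ in place of $p$, where $\eta$ is a small constant. Let $x\in\Omega$ and $Y\sim P'_x$.

By (6), $d\,\nabla\log R(z)=z+O(1)$ for $|z|\le(C_0+3)\sqrt d$. Hence
$$d\log\frac{R(Y)}{R(x)}=\frac{|Y|^2-|x|^2}2+O(1)=\ell\,x\cdot\nu+O(1).$$
By (6), the second moment of the right side is bounded independently of $\eta$. So $R(Y)\ge R(x)-C_2/d$ with probability at least $\frac34$, where $C_2$ does not depend on $\eta$.

Lemma 2(b) gives $\log(1/\eta)\le Cd\,(R(x)-R'(x))$ as soon as $\eta^{-1/d}\le2$. Fix $\eta$ so small that $R'(x)\le R(x)-C_2/d$. Then $|Y-x|\le R(Y)$ with probability at least $\frac34$.

Consequently, the symmetric kernel $N(x,y)=\min(P(x,y),P(y,x))$ satisfies, on $\Omega$,
$$Ng\ge\eta\big(P'g-\tfrac14\big)_+,\qquad N(1-g)\ge\eta\big(\tfrac34-P'g\big)_+.$$

**Conclusion.** Put $f=\min(1,2(P'g-\frac14)_+)$. It is $C/\theta$-Lipschitz by Lemma 3 for $P'$. By the symmetry of $N$,
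$$2\,\mathrm{out}(g)\ge\int\big[g\,N(1-g)+(1-g)Ng\big]d\mu\ge\frac\eta2\int_\Omega\big[g(1-f)+(1-g)f\big]d\mu.$$
Outside $\Omega$, use $f\le2Pg/\eta$ and (15). Lemma 4 then gives
$$C\,\mathrm{out}(g)+C2^{-c\sqrt d}m\ge m\min\big(1,\theta\sqrt{\log(1/m)}\big).$$
Since $\theta\asymp d^{-1/2}$, the lemma follows. ∎

## 6 The phase transition

This section proves Theorem 2, so $\mu=\gamma$ and $r<\infty$.

### 6.1 Reduction to a planar isoperimetric problem

Let $\Pi(x)=(u(x),v(x))$ with $v(x)=\sqrt d\,x_1/|x|$. The density of $\Pi(X)$ is at most $Ce^{-c|\cdot|^2}$. It converges locally uniformly to the density $\varphi_2$ of the planar standard Gaussian measure $\gamma_2$. Let $\bar u$ be $u$ clipped to $[-\log d,\log d]$, and put $\mathcal Z(g)=(\int g\,d\mu,\int g\bar u\,d\mu)$.

Let $\zeta$ have independent coordinates $\zeta_1\sim N(r/\sqrt2,2)$ and $\zeta_2\sim N(0,1)$. Fix $\alpha,\alpha'>0$. For a planar set $E$ of locally finite perimeter, with inner normal $\mathbf n$, define
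$$\mathcal F(E)=\int_{\partial^*E}\big[\alpha\,\mathbb E(\zeta\cdot\mathbf n)_-+\alpha'\,\mathbb E(\zeta\cdot\mathbf n)_+\big]\varphi_2\,d\mathcal H^1.$$

**Lemma 7.** *(a) Suppose that, along a subsequence, $\alpha\,\mathrm{out}(g_d)+\alpha'\,\mathrm{in}(g_d)\le(\Lambda+o(1))\theta$ and $\mathcal Z(g_d)\to z_0$. Then some planar set $E$ has $(\gamma_2(E),\int_Eu\,d\gamma_2)=z_0$ and $\mathcal F(E)\le\Lambda$.*

*(b) If $E$ is a half-plane and $g=1_E\circ\Pi$, then $\alpha\,\mathrm{out}(g)+\alpha'\,\mathrm{in}(g)=(\mathcal F(E)+o(1))\theta$.*

*Proof.* **The limiting step.** Let $\Pi(x)$ stay in a compact set, and put $t=|x|$. For bounded $\ell$ we have $\gamma(B(x,\ell))^{1/d}=(1+o(1))\ell/\sqrt d$. So the step length tends to $r$ in probability, uniformly in $x$.

Let $\theta z_1$ be the component of $Y-x$ along $x$. Let $\theta z_2$ be its component along the projection of the first basis vector onto $x^\perp$. Given $\ell$, the density of $z$ is proportional to
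$$e^{-t\theta z_1}\big(1-\theta^2|z|^2/\ell^2\big)_+^{(d-4)/2}.$$
As $\ell\to r$, this density converges locally uniformly to that of $N((-r,0),I)$. Furthermore, $|Y|^2=t^2+2t\theta z_1+\ell^2$, and
$$\frac{\Pi(Y)-\Pi(x)}\theta=\Big(-\sqrt2\,\frac{|Y|-t}\theta,\ \ \frac{v\,(t+\theta z_1-|Y|)}{\theta|Y|}+\frac{z_2\sqrt{d-v^2}}{|Y|}\Big). \tag{16}$$
As a function of $z$, this converges in $C^1_{\rm loc}$ to $(-\sqrt2(z_1+r/2),z_2)$. Thus, on compact sets, the joint law of $\Pi(X)$ and the scaled step (16) dominates $1-o(1)$ times $\gamma_2\otimes\mathrm{law}(\zeta)$.

**Part (b).** The event $|\Pi(X)|>\log d$ has probability $o(\theta)$. Outside it, (16) is bounded by $C(1+|z|)$, and $z$ has uniformly Gaussian tails by (6). Rescale the distance to $\partial E$ by $\theta$ and use dominated convergence.

**Part (a).** The Baernstein–Taylor inequality [14] states that $\iint f(x)g(y)K(x\cdot y)$ over a product of spheres does not decrease when $f$ and $g$ are rearranged about a common pole, provided $K$ is bounded and nondecreasing.

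Rearrange $g_d$ on each sphere centered at the origin so that it is a nondecreasing function of $x_1$. Both $R$ and $D$ are radial. So this preserves $\mathcal Z(g_d)$ and does not increase $\mathrm{out}$ or $\mathrm{in}$. We may therefore regard $g_d$ as a function of $\mathbf x=\Pi(x)$.

What remains is a standard passage from nonlocal to local perimeter; compare [15]. Write $g=g_d(\mathbf x)$ and $g'=g_d(\mathbf x+\theta\mathbf z)$. By the domination above, for each compact $K$,
$$\int_K\int_{|\mathbf z|\le1}\big[g(1-g')+(1-g)g'\big]\,d\mathbf z\,d\mathbf x\le C_K\theta.$$
The integrand dominates both $|g-g'|$ and $\min(g,1-g)$. So mollifying $g_d$ at scale $\theta$ changes it by $O(\theta)$ in $L^1_{\rm loc}$ and gives a sequence bounded in $BV_{\rm loc}$. A subsequence converges in $L^1_{\rm loc}$ to an indicator $1_E$ of locally finite perimeter. The moments of $E$ equal $z_0$.

For each $\mathbf z$, the quotient $(g'-g)/\theta$ converges in distributions to $(\mathbf z\cdot\mathbf n)\mathcal H^1|_{\partial^*E}$. We also have $g(1-g')\ge(g'-g)_-$ and $(1-g)g'\ge(g'-g)_+$. Use lower semicontinuity of positive and negative parts, then Fatou's lemma in $\mathbf z$, and finally exhaust both planes by compact sets. This gives $\mathcal F(E)\le\Lambda$. ∎

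Now take $\alpha=1/m$ and $\alpha'=1/(1-m)$. If $\mathbf n$ has first coordinate $s$, then $\zeta\cdot\mathbf n\sim N(sr/\sqrt2,1+s^2)$. So a half-plane of mass $m$ with this normal has
$$\mathcal F=j_r(m,s),\qquad \int_Eu\,d\gamma_2=s\,\varphi(\Phi^{-1}(m)).$$
Every set of mass $m$ has Gaussian perimeter at least $\varphi(\Phi^{-1}(m))$, with equality only for half-planes [16]. Therefore $\mathcal F(E)\ge\min_sj_r(m,s)$, with equality only for half-planes whose normal is optimal.

*Proof of the convergence claims in Theorem 2.* Put $j^*=\min j_r$. Lemmas 7(b) and 1(c) give $\min J_n\le(j^*+o(1))\theta$ w.h.p. Let $\mathcal Z_n$ be the empirical version of $\mathcal Z$. By Theorem 1(b), minimizers w.h.p. have $\mathcal Z_n(S)\in[\delta,\frac12]\times[-1,1]$.

Fix a point $z_0$ of this rectangle that is not the pair of moments of an optimal half-plane. Choose $\alpha,\alpha'$ from its first coordinate. By Lemma 7(a), there are $\eta>0$ and a neighborhood of $z_0$ such that $\alpha\,\mathrm{out}(g)+\alpha'\,\mathrm{in}(g)\ge(j^*+\eta)\theta$ whenever $\mathcal Z(g)$ lies in that neighborhood. Hence, for a large constant $M$ and all $g$,
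$$\alpha\,\mathrm{out}(g)+\alpha'\,\mathrm{in}(g)\ge\theta\big(j^*+\eta-M|\mathcal Z(g)-z_0|^2\big).$$
The right side is quadratic in $g$, with coefficients $O(\theta\log^2d)$. Lemma 1(a) transfers the inequality to the sample with error $o(\theta)$. So w.h.p. $J_n(S)\ge(j^*+\eta/2)\theta$ whenever $\mathcal Z_n(S)$ lies in a smaller neighborhood of $z_0$.

A finite cover now shows that $\mathcal Z_n(S)$ approaches the optimal moments, for all $S$ with $J_n(S)\le(j^*+o(1))\theta$. Clipping $u$ changes these moments by $o(1)$. The same argument with $j^*-\eta$ in place of $j^*+\eta$ works at every $z_0$, which gives convergence of the minimum. ∎

### 6.2 Solving the planar problem

Write $m=\Phi(-t)$ with $t\ge0$. Put $\omega=1-2m$, $y=e^{-t^2/2}$ and $\Psi(b)=\mathbb E|Z-b|/\mathbb E|Z|$. Since $h(\pm b)=\frac12(\mathbb E|Z-b|\mp b)$, formula (2) becomes
$$\frac\pi2j_r=\frac y{1-\omega^2}\sqrt{1+s^2}\,\Big(\Psi(b)-\sqrt{\pi/2}\;\omega b\Big). \tag{17}$$

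**Lemma 8.** *Let $a=2-\pi/2$. For $0<\omega<1$, we have $y>z:=(1-\omega^2)/\sqrt{1-a\omega^2}$.*

*Proof.* As a function of $\omega$, $y$ satisfies $yy''=-\pi/2$. With $x=\omega^2$, differentiation gives
$$-zz''-\frac\pi2=\frac{(1-x)\big(\frac\pi2+a(\pi-3)x\big)-\frac\pi2(1-ax)^3}{(1-ax)^3}=\frac{x\,q(x)}{(1-ax)^3}.$$
Here $q$ is quadratic, $q(0)=\frac\pi2(3a-1)+a(\pi-3)>0$ and $q(1)<0$. So $q$ changes sign exactly once in $(0,1)$, say at $\omega_0^2$. The difference $f=y-z$ satisfies
$$f''=\frac\pi{2yz}f+\frac{x\,q(x)}{z(1-ax)^3},\qquad f(0)=f'(0)=0.$$
On $(0,\omega_0)$ the last term is positive, so $f>0$ on $(0,\omega_0]$. Also $f(1^-)=0$. If $f\le0$ somewhere in $(\omega_0,1)$, then $f$ has an interior minimum there with $f\le0$. At that point $f''<0$, which is impossible. ∎

*Proof of (i).* For $|b|\le1$ we have $\Psi''(b)=e^{-b^2/2}\ge(1+b^2)^{-3/2}$, so $\Psi(b)\ge\sqrt{1+b^2}$. This applies because $|b|\le r/2<1$. Put
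$$\sigma=s\sqrt{1+r^2/2},\qquad a_r=\frac{\pi r^2}{4+2r^2}.$$
Then (17) gives
$$\frac\pi2j_r\ge\frac y{1-\omega^2}\Big(\sqrt{1+\sigma^2}-\sqrt{a_r}\,\omega\sigma\Big)\ge\frac y{1-\omega^2}\sqrt{1-a_r\omega^2}. \tag{18}$$
The condition $r\le r_*$ is exactly $a_r\le a$. By Lemma 8, $j_r>2/\pi$ when $\omega>0$. When $\omega=0$, (17) gives $j_r\ge2/\pi$, with equality only for $s=0$.

*Proof of (ii).* For small $\omega$, choose $\sigma=\sqrt{a_r}\,\omega/\sqrt{1-a_r\omega^2}$. Then both steps in (18) are equalities up to $O(\omega^4)$. Since $y=1-\frac\pi4\omega^2+O(\omega^4)$,
$$\frac\pi2j_r=1+\frac{a-a_r}2\,\omega^2+O(\omega^4)<1.$$
On the other hand, if $\omega=0$ or $s\le0$, then (17) and $y\ge1-\omega^2$ give $j_r\ge2/\pi$.

*Proof of (iii).* Use the variables $t>0$ and $0<b\le r/2$, where $b=r/2$ corresponds to $s=1$. Then
$$j_r=\frac{\varphi(t)}{m(1-m)}\cdot\frac{h(b)+mb}{\sqrt{1-2b^2/r^2}}.$$
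We have $h(b)+mb\ge\max(h(b),\varphi(t))$, and $h(t)+mt=\varphi(t)$. Testing $t=b=r/2$ shows that $\min j_r\to0$ as $r\to\infty$. The first factor is bounded below, so minimizers have $t,b\to\infty$.

Stationarity in $t$ reads
$$\frac{b\varphi(t)}{h(b)+mb}=\frac{\varphi(t)}m-t-\frac{\varphi(t)}{1-m}\sim\frac1t.$$
Since $\varphi(t)\sim tm$, this gives $mb\sim h(b)/t^2$. Consequently
$$\partial_b\log j_r=\frac{m-\Phi(-b)}{h(b)+mb}+O(1/r)\sim-b<0,$$
which forces $b=r/2$. Taking logarithms in $mb\sim h(b)/t^2$ gives $t\sim b$. As $h(b)\sim\varphi(b)/b^2$, we conclude that $m\sim\varphi(b)/b^5$. ∎

## 7 Symmetric cuts solving Breiman's bias

Kernel K-means charges a small cluster heavily for its outgoing edges and only lightly for its incoming ones. Charging both equally removes the effect of the drift.

**Theorem 4.** *Assume (1) and $\theta\to0$. There is $\delta>0$ such that w.h.p. every minimizer of $\mathrm{AC}$ or $\mathrm{NC}$ has $|S|\ge\delta n$. If also $\mu=\gamma$ and $r<\infty$, then these minimizers satisfy $|S|/n\to\frac12$ and $s(S)\to0$ in probability, whatever the value of $r$.*

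*Proof.* By (13) and Lemma 1(c), $\min\mathrm{AC}\le C\theta$ w.h.p. Since $|\mathrm{vol}-m|\le\mathrm{cut}$, the two criteria agree up to a factor $1+o(1)$ whenever either is $o(1)$. So it suffices to study sets that minimize $\mathrm{AC}$ up to such a factor.

By (8), for every $M$ there is $\delta$ with $\mathrm{out}(g)+\mathrm{in}(g)\ge M\theta m(1-m/\delta)$ for all $g$. Lemma 1(a) transfers this with error $C\varepsilon(m+\mathrm{in}_n)$. Thus $\mathrm{AC}(S)\ge M\theta/5$ for $0<m\le\delta/2$. Taking $M$ large proves the first claim.

For the second claim, repeat Section 6.1 with $\alpha=\alpha'=1/(2m(1-m))$. The function $j_r$ is replaced by
$$\frac2\pi\,\frac y{1-\omega^2}\sqrt{1+s^2}\;\Psi(b).$$
By Lemma 8 and $\Psi\ge1$, its only minimizer is $(\frac12,0)$. ∎

## 8 Discussion (equivalence of the criteria)

For finite $r$, Lemma 6 and (4) give
$$\frac1n\sum_j\Big|\frac1k\sum_iA_{ij}-1\Big|\to0$$
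in probability. So the degrees are equalized, as the argument in [1] requires. Yet for $r>r_*$, Theorems 2 and 4 show that kernel K-means and the two cut criteria choose macroscopically different partitions.

The reason is visible in the identity
$$J_n(S)=\mathrm{AC}(S)-\frac{1-2m}{2m(1-m)}\cdot\frac1n\sum_{j\in S}\Big(\frac1k\sum_iA_{ij}-1\Big).$$
The excess in-degree of the optimal cluster tends to zero, but it has the same order $\theta$ as the cut itself. Nearly constant degrees therefore do not make the criteria equivalent. The degree errors must be small compared with the optimal cut.

The results have limits. They concern global optima with two clusters, Gaussian noise and $k\ge d^3$. For $r=\infty$ we prove that the smaller cluster vanishes but do not locate it. The exact constant $r_*$ is established only for a single Gaussian. The adaptive weights and adaptive Gaussian kernels of [1] are not analyzed here.

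## 9 Conclusions

On Gaussian mixtures, kernel K-means with the KNN kernel collapses unless $(n/k)^{1/d}$ is at least of order $\sqrt d$. For a single Gaussian, the density bias appears exactly when $\sqrt d\,(k/n)^{1/d}$ passes $\sqrt{(4-\pi)/(\pi-2)}$, and it develops into isolation of the mode. Average cut and normalized cut on the same graph avoid collapse as soon as $(n/k)^{1/d}\to\infty$. In high dimensions, the choice of criterion still matters after the density has been equalized.

## References

[1] D. Marin, M. Tang, I. Ben Ayed, Y. Boykov. Kernel clustering: density biases and solutions. arXiv:1705.05950.

[2] J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI* 22, 2000.

[3] L. Breiman. Technical note: some properties of splitting criteria. *Machine Learning* 24, 1996.

[4] M. Maier, U. von Luxburg, M. Hein. How the result of graph clustering methods depends on the construction of the graph. arXiv:1102.2075.

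[5] N. García Trillos. Variational limits of k-NN graph based functionals on data clouds. arXiv:1607.00696.

[6] N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, X. Bresson. Consistency of Cheeger and ratio graph cuts. arXiv:1411.6590.

[7] T. Müller, M. D. Penrose. Optimal Cheeger cuts and bisections of random geometric graphs. arXiv:1805.08669.

[8] D. Ting, L. Huang, M. I. Jordan. An analysis of the convergence of graph Laplacians. *ICML*, 2010.

[9] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.

[10] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM* 45, 1998.

[11] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

[12] K. V. Mardia, P. E. Jupp. *Directional Statistics*. Wiley, 2000.

[13] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4, 1993.

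[14] A. Baernstein II, B. A. Taylor. Spherical rearrangements, subharmonic functions, and \*-functions in n-space. *Duke Math. J.* 43, 1976.

[15] G. Alberti, G. Bellettini. A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies. *European J. Appl. Math.* 9, 1998.

[16] A. Cianchi, N. Fusco, F. Maggi, A. Pratelli. On the isoperimetric deficit in Gauss space. *Amer. J. Math.* 133, 2011.
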